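\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Sparse Wasserstein Barycenters in Fixed Dimension:\\ Support Bounds for Arbitrarily Many Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anderes, Borgwardt and Miller proved that $N$ discrete probability measures with $S_1,\dots,S_N$ atoms have a Wasserstein barycenter with at most $\sum_i S_i-N+1$ atoms. We show that in fixed dimension the sum can be replaced by the average $\bar S$ if a relative error $\eps$ in the transport cost is allowed. In $\R^d$, a measure with $O_d(\bar S\,\eps^{-\max\{1,\,2d/(d+3)\}})$ atoms suffices, whatever the number, the masses and the positions of the marginals. Known coreset constructions give roughly $\eps^{-2}\max_i S_i$ atoms.

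In dimensions one, two and three our bound is optimal. For $N$ marginals with at most $n$ atoms each, the worst-case number of atoms needed is $\Theta(n\min\{N,1/\eps\})$. We also prove that the exponent of $1/\eps$ is strictly larger than one in every dimension $d\ge4$, and that it is $2-\Theta(1/d)$ as $d$ grows.
\end{abstract}

\section{Introduction}

Averaging probability measures by optimal transport is a common task in imaging, statistics and logistics, and the measures usually arrive as finite weighted point sets. Let $P_1,\dots,P_N$ be finitely supported probability measures on $\R^d$, let $S_i=|\supp(P_i)|$, and let $\lambda_1,\dots,\lambda_N$ be positive weights with sum one. A \emph{Wasserstein barycenter} \cite{AC} is a minimizer of
\[
F(P)=\sum_{i=1}^N\lambda_i W_2(P,P_i)^2
\]
over probability measures $P$ with finite second moment. We write $F^*$ for the minimum.

The basic structure theory is due to Anderes, Borgwardt and Miller \cite{ABM}. They showed that a barycenter can be transported optimally to each $P_i$ without splitting an atom, and that some barycenter $\bar P$ satisfies
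\begin{equation}\label{abm}
|\supp(\bar P)|\le\sum_{i=1}^N S_i-N+1 .
\end{equation}
(They use equal weights, but their arguments apply to any weights.) In their inventory example the atoms of $\bar P$ are warehouses and the $P_i$ are demand scenarios, so every new scenario may call for new warehouses.

For exact barycenters this growth is unavoidable. Suppose that the number $1$, together with all but one of the masses of each $P_i$, forms a linearly independent set over $\mathbb Q$. Since no atom is split, each of these $\sum_iS_i-N+1$ numbers is a sum of masses of $\bar P$. Hence no barycenter has fewer atoms than (\ref{abm}) allows. To remove the dependence on $N$ one has to tolerate some error. We call $P$ a \emph{$(1+\eps)$-barycenter} if $F(P)\le(1+\eps)F^*$, and we ask how few atoms it can have.

Several lines of work bear on this question. Put $n=\max_iS_i$. The exact algorithm of Altschuler and Boix-Adser\`a \cite{AB} and the $2$-approximation of Borgwardt \cite{Bo} come with the support bound (\ref{abm}). Heinemann, Munk and Zemel \cite{HMZ} resample the marginals and obtain additive errors that are uniform in $N$, but their support bound still grows with $N$. Cheng, Mo, Song and Ding \cite{CMSD} approximate the best measure with a prescribed number of atoms, without comparing its cost with $F^*$. Wang and Xie \cite{WX} construct $(1+\eps)$-barycenters with at most $n^{\lceil1/\eps\rceil}$ atoms. The best bound that we can extract from the literature comes from coresets for capacitated $k$-means, which approximately preserve the transport cost to every measure with $k$ atoms. Applied to $\bar P$ with $k=n$, the coresets of \cite{PSSW} give $\widetilde O(nd\,\eps^{-4})$ atoms and those of \cite{Price} give $\widetilde O(nd\,\eps^{-2})$ atoms, where $\widetilde O$ hides logarithmic factors.

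In this paper we lower the exponent $2$ in every fixed dimension, remove the logarithms, and replace the largest support size by the average one. For planar and spatial data the result is a bound linear in $1/\eps$, and we show that it is sharp. We also show that three is the last dimension in which a linear bound holds.

Section \ref{results} states the results and explains the method. Section \ref{proofs} contains the proofs, and Section \ref{comp} comments on computation.

\section{Results}\label{results}

Let $\bar S=\sum_i\lambda_iS_i$, and let $m(\eps)$ be the least number of atoms of a $(1+\eps)$-barycenter. Put
\[
\gamma_d=\max\Bigl\{1,\frac{2d}{d+3}\Bigr\}.
\]

\begin{theorem}\label{upper}
For every $d$ there is a constant $C_d$ such that all discrete probability measures $P_1,\dots,P_N$ on $\R^d$, with any weights, satisfy
\[
m(\eps)\le C_d\,\bar S\,\eps^{-\gamma_d}\qquad(0<\eps\le1).
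\]
In particular, $m(\eps)=O(\bar S/\eps)$ for $d\le3$.
\end{theorem}

With equal weights, (\ref{abm}) is roughly $N\bar S$. Theorem \ref{upper} replaces the factor $N$ by a function of the accuracy alone. In dimension at most three, the smaller of the two bounds is the correct answer for all values of the parameters.

\begin{theorem}\label{sharp}
Let $d\le3$, $N\ge1$, $n\ge2$ and $0<\eps\le1$. The maximum of $m(\eps)$ over all families of $N$ equally weighted measures on $\R^d$ with at most $n$ atoms each lies between two positive absolute multiples of
\[
n\min\{N,1/\eps\}.
\]
\end{theorem}

The change of exponent at $d=4$ in Theorem \ref{upper} reflects a real change in the problem.

\begin{theorem}\label{lower}
For $d\ge4$ put
\[
\gamma_d'=\frac{2d}{d+3+\frac{2d-2}{3d-1}}>1 .
\]
There is $c_d>0$ such that, for every $0<\eps\le1$, some family of equally weighted measures on $\R^d$, all with the same number $n$ of atoms, has $m(\eps)\ge c_d\,n\,\eps^{-\gamma_d'}$.
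\end{theorem}

Thus the bound $m(\eps)=O_d(n/\eps)$ holds if and only if $d\le3$. For $d\ge4$ we do not determine the optimal exponent. It lies between $88/83$ and $8/7$ when $d=4$, and between $2-22/(3d+11)$ and $2-6/(d+3)$ in general.

Since $N$ does not occur in Theorem \ref{upper}, the theorem extends to infinitely many marginals, where (\ref{abm}) gives no information.

\begin{corollary}\label{population}
Let $\mathsf P$ be a random finitely supported probability measure on $\R^d$ with $\E\int|x|^2\,d\mathsf P<\infty$ and $\bar S=\E|\supp(\mathsf P)|<\infty$. For $0<\eps\le1$, some probability measure with $O_d(\bar S\eps^{-\gamma_d})$ atoms minimizes $P\mapsto\E\,W_2(P,\mathsf P)^2$ up to a factor $1+\eps$.
\end{corollary}

To prove Theorem \ref{upper} we pair up the atoms of an optimal measure of given size, move mass at random within each pair, and repair the transport plans. Repeated halving of this kind, and the exponent $2d/(d+3)$, are familiar from the approximation of zonoids \cite{BL,Mat,Sie}. Dual variables are used to control transport costs under sampling in \cite{PSSW}. The main work here is to find good pairs, because the marginals may spread over arbitrarily many scales and the transport maps are bounded only in mean square. We first prove a covering theorem for random convex functions, using Minty's parametrization of monotone maps \cite{Min}. We then sum over scales, using the fact that each atom is the mean of its destinations. The bookkeeping in that step borrows from exponential grids \cite{HM} and well-separated pairs \cite{CK}. Theorem \ref{lower} rests on a Fourier argument in the tradition of geometric discrepancy \cite{BC}.

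\section{Proofs}\label{proofs}

The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line. In Sections \ref{cover}--\ref{halving} the index $i$ is random with law $\lambda$, and $\E$ and $\|\cdot\|$ denote expectation and $L^2$ norm with respect to it. For a random vector, $\|T\|^2=\E|T|^2$.

\subsection{Covering Random Convex Functions}\label{cover}

A \emph{system} in $\R^d$ consists of a finite index set $V$ and, for each $v\in V$, a deterministic point $x_v\in\R^d$, a random number $\psi_v$ and a random affine function $\ell_v$, such that
\[
D(v,w):=\psi_v-\ell_w(x_v)\ge0\qquad\text{for all }v,w\in V .
\]
Points may coincide. The \emph{width} of $V'\subseteq V$ is $\max_{v,w\in V'}\|D(v,w)\|$, and the \emph{defect} of the system is $\max_v\|D(v,v)\|$. Positive linear combinations of systems with the same points are systems. The model is a random convex function with its supporting hyperplanes. That system has defect zero, but the induction below requires us to allow a small defect.

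\begin{proposition}\label{covering}
For each $d\ge0$ there are a constant $A_d$ and positive numbers $\zeta_d(t)$, $0<t\le1$, with the following property. Every system in $\R^d$ of width at most $1$ and defect at most $\zeta_d(t)$ can be partitioned into at most $A_d\,t^{-2d/3}$ parts of width at most $t$.
\end{proposition}

\begin{proof}
Write $\zeta$ for the defect and $T_v=\nabla\ell_v$. Then
\begin{equation}\label{sym}
g(v,w):=D(v,w)+D(w,v)=D(v,v)+D(w,w)+\langle x_v-x_w,T_v-T_w\rangle .
\end{equation}
If $d=0$, the width is therefore at most $2\zeta$, and the claim holds. We proceed by induction on $d$. We may assume that the points span $\R^d$ affinely.

\emph{Normalization.} Choose $v_0,\dots,v_d$ whose points span a simplex of maximal volume. Take affine coordinates with $x_{v_0}=0$ and $x_{v_j}=e_j$. By maximality, the convex hull $K$ of all the points lies in $[-1,1]^d$. Subtract $\ell_{v_0}$ from each $\ell_w$ and $\ell_{v_0}(x_v)$ from each $\psi_v$, which leaves $D$ unchanged. Now $\psi_v=D(v,v_0)\ge0$, $\|\psi_v\|\le1$ and $\|\ell_w(x_v)\|\le2$. Evaluating $\ell_w$ at $0,e_1,\dots,e_d$ gives $\|T_w\|\le\kappa:=4\sqrt d$.

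We fix constants depending only on $d$, in this order:
\begin{itemize}
\item $\tau\in(0,1)$ with $A_{d-1}(\tau/3)^{-2(d-1)/3}\le\tau^{-(2d-1)/3}$, and $\zeta'=\zeta_{d-1}(\tau/3)$;
\item $\Lambda\ge2\kappa$ with $2\kappa/(3\Lambda)\le\zeta'/2$;
\item an integer $J$ so large that $u:=3d\Lambda\tau^J\le\frac12$ and $2d\,\tau^{-J(2d-1)/3}\le\frac12u^{-2d/3}$;
\item $h\in(0,1]$ with $(1+\Lambda\sqrt d)h\le3u\zeta'/2$.
\end{itemize}
Assume $\zeta\le h$.

\emph{Points near the boundary.} We claim that the indices $w$ with $\dist(x_w,\partial K)<h$ split into at most $\frac12u^{-2d/3}$ parts of width at most $u$. Each such $w$ has a unit vector $n_w$ with $\langle n_w,x-x_w\rangle\le h$ for all $x\in K$. Form $2d$ groups according to the position and sign of a coordinate of $n_w$ of largest modulus. By symmetry, consider the group in which $n_w$ is a positive multiple of $(p_w,-1)$ with $|p_w|_\infty\le1$. Write $x_w=(\xi_w,y_w)\in\R^{d-1}\times\R$ and put
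\[
\ell_w^\circ(\xi)=y_w+\langle p_w,\xi-\xi_w\rangle-\sqrt d\,h,\qquad D^\circ(v,w)=y_v-\ell^\circ_w(\xi_v).
\]
Then $0\le D^\circ\le3d$. So $D^\circ$ is a deterministic system on the points $\xi_v\in\R^{d-1}$, with defect $\sqrt d\,h$.

Call a subset of the group \emph{$s$-small} if its width is at most $s$ for $D$ and at most $s/\Lambda$ for $D^\circ$. The whole group is $3d\Lambda$-small. Let $V'$ be $s$-small with $s\ge u$, and fix $w_0\in V'$. We flatten $V'$ onto the graph of $\ell^\circ_{w_0}$ by setting
\[
\tilde\ell_w(\xi)=\ell_w\bigl(\xi,\ell^\circ_{w_0}(\xi)\bigr)-\frac s\Lambda|T_w|,\qquad \tilde D(v,w)=\psi_v-\tilde\ell_w(\xi_v).
\]
Since $|y_v-\ell^\circ_{w_0}(\xi_v)|\le s/\Lambda$ on $V'$, we have $D\le\tilde D\le D+2s|T_w|/\Lambda$ there. Hence $(\tilde D+\Lambda D^\circ)/(3s)$ is a system in $\R^{d-1}$ on $V'$, of width at most $1$ and defect at most
\[
\frac{2\kappa}{3\Lambda}+\frac{\zeta+\Lambda\sqrt d\,h}{3s}\le\zeta' .
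\]
By induction, $V'$ splits into at most $\tau^{-(2d-1)/3}$ parts on which $\|\tilde D+\Lambda D^\circ\|\le\tau s$. As $0\le D\le\tilde D$ and $D^\circ\ge0$, these parts are $\tau s$-small. Performing this step $J$ times in each group proves the claim.

\emph{Interior points.} We claim that, if $\zeta\le ct^{4/3}$, the remaining indices split into at most $Ct^{-2d/3}$ parts of width at most $t$. Take an $h/2$-net of $K$ consisting of at most $C$ points $q\in K$. Write each $q$ as a convex combination of the $x_v$, and let $\Psi_q$ be the same combination of the $\psi_v$. Then $\ell_w(q)\le\Psi_q$ for all $w$, and $G:=\frac2h\max_q\Psi_q$ satisfies $G\ge0$ and $\|G\|\le C$.

The ball of radius $h$ about an interior point $x_w$ lies in $K$. So in each outcome some net point $q$ has $\ell_w(q)\ge\ell_w(x_w)+h|T_w|/2$. Since $\ell_w(x_w)\ge-D(w,w)$, we get
\begin{equation}\label{env}
|T_w|\le G+\tfrac2hD(w,w).
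\end{equation}

The vectors $U_w=\E[G\,T_w]$ are bounded by $C$. Given $\delta\in(0,1]$ with $\zeta\le\delta^2$, partition the interior indices according to the grid cube of side $\delta$ that contains $x_w+U_w$. There are at most $C\delta^{-d}$ parts. For $v,w$ in one part and $g=g(v,w)$, (\ref{sym}) gives
\[
|x_v-x_w|^2+|U_v-U_w|^2+2\E[Gg]\le|x_v+U_v-x_w-U_w|^2+C\zeta\le C\delta^2 .
\]
The three terms on the left are nonnegative, so $|x_v-x_w|\le C\delta$ and $\E[Gg]\le C\delta^2$. By (\ref{sym}) and (\ref{env}), $g\le C\delta G+C(D(v,v)+D(w,w))$. Multiplying by $g$ and taking expectations gives $\|g\|^2\le C\delta^3+C\zeta\|g\|$. Hence $\|D(v,w)\|\le\|g\|\le C\delta^{3/2}$, and the choice $\delta=ct^{2/3}$ proves the claim.

\emph{Iteration.} Apply both claims again to each boundary part, after dividing $D$ and $t$ by $u$, and continue. After $j$ rounds there are at most $2^{-j}u^{-2dj/3}$ unfinished parts, of width at most $u^j$. If $u^j>t$, the next round produces at most
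\[
2^{-j}u^{-2dj/3}\cdot C(t/u^j)^{-2d/3}=C2^{-j}t^{-2d/3}
\]
finished parts. Stop at the first $j$ with $u^j\le t$. At most $(ut)^{-2d/3}$ parts are then left, and they too have width at most $t$. The total is at most $Ct^{-2d/3}$. The number of rounds depends only on $d$ and $t$, so all conditions on the defect hold if it is below some $\zeta_d(t)>0$.
\end{proof}

\subsection{Optimal Transport and Close Pairs}\label{pairs}

Let $F_M$ be the minimum of $F$ over measures with at most $M$ atoms. It is attained, because projection onto the convex hull of the supports of the $P_i$ does not increase $F$. Fix a minimizer $\nu=\sum_{x\in X}z_x\delta_x$ with all $z_x>0$.

For each $i$ choose an optimal plan from $\nu$ to $P_i$, and let $\pi_i(x)$ be the law of the destination of $x$. Choose dual potentials $u_i,v_i$ with $u_i(x)+v_i(y)\le|x-y|^2$ on $X\times\supp(P_i)$, with equality on the support of the plan. Let $T_i(x)$ be the mean of $\pi_i(x)$, let $\psi_i(x)=(|x|^2-u_i(x))/2$, and put
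\[
D_i(x',x)=\psi_i(x')-\psi_i(x)-\langle T_i(x),x'-x\rangle .
\]
Substituting $v_i(y)=|x-y|^2-u_i(x)$ on the support of $\pi_i(x)$ shows that
\begin{equation}\label{slack}
2D_i(x',x)=\int\bigl(|x'-y|^2-u_i(x')-v_i(y)\bigr)\,\pi_i(x)(dy)\ge0 .
\end{equation}
Thus $D$ is a system on $X$ with defect zero. As before, put
\[
g_i(x,x')=D_i(x,x')+D_i(x',x)=\langle x-x',T_i(x)-T_i(x')\rangle .
\]

Let $Y_x$ be obtained by drawing $i$ and then drawing a point from $\pi_i(x)$. We have
\begin{equation}\label{centroid}
\E Y_x=x ,
\end{equation}
since otherwise moving the atom $x$ to $\E Y_x$ would lower $F$. Put $R(x)^2=\E|Y_x-x|^2$. Then $F_M=\sum_xz_xR(x)^2$, and Jensen's inequality gives
\begin{equation}\label{crude}
\|g(x,x')\|\le|x-x'|\bigl(R(x)+R(x')+|x-x'|\bigr).
\end{equation}
Call distinct $x,x'\in X$ \emph{$\eta$-close} if $\|g(x,x')\|\le\eta\max\{R(x)^2,R(x')^2\}$. We will show that every large subset of $X$ contains such a pair.

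We need an elementary estimate. For a half-open dyadic cube $B$ of side $r_B$, let $\chi_B(y)=\min\{1,(2-\dist(y,B)/r_B)_+\}$. For a nonempty finite set $A\subset\R^d$ put
\[
\beta_A(B)=\max_{y,y'\in A}\chi_B(y)\chi_B(y')\,|y-y'|/r_B .
\]

\begin{lemma}\label{beta}
The sum of $\beta_A(B)$ over all dyadic cubes of all sizes is at most $C|A|$.
\end{lemma}

\begin{proof}
The sum vanishes if $|A|=1$. Otherwise let $y_0,y_1$ be a closest pair in $A$, at distance $s$, and let $A'=A\setminus\{y_0\}$. If $\beta_A(B)>\beta_{A'}(B)$, then $\chi_B$ is positive at $y_0$ and at another point of $A$. This forces $r_B\ge cs$, and leaves at most $C$ cubes of each size. The expression in the maximum is $C/r_B$-Lipschitz in $y$, so replacing $y_0$ by $y_1$ shows that $\beta_A(B)\le\beta_{A'}(B)+Cs/r_B$. Summing over the sizes, we see that deleting $y_0$ lowers the sum by at most $C$. The lemma follows by induction.
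\end{proof}

\begin{proposition}\label{packing}
Let $p=\max\{2,2d/3\}$. There is $C_1=C_1(d)\ge1$ such that, for $0<\eta\le1$, every $X'\subseteq X$ without an $\eta$-close pair satisfies $|X'|\le C_1\bar S\eta^{-p}$.
\end{proposition}

\begin{proof}
Go through $X'$ in order of nondecreasing $R$. Put $x$ into a set $Z$ if the closed ball of radius $2R(x)$ about $x$ misses the balls of the points already in $Z$. By Chebyshev's inequality, each of these disjoint balls contains an atom of $P_i$ with probability at least $3/4$. Hence $|Z|\le\frac43\bar S$.

Each $x\in X'\setminus Z$ has a point $z=z(x)\in Z$ with $R(z)\le R(x)$ and $0<\rho(x):=|x-z|\le4R(x)$. Assign $x$ to the class $(a,j,Q)$, where the integers $a\ge0$ and $j$ are defined by
\[
2^{-a-1}<\frac{\rho(x)}{4R(x)}\le2^{-a},\qquad 2^{j-1}<\rho(x)\le2^j,
\]
and $Q$ is the dyadic cube of side $2^j$ containing $z(x)$.

\emph{The size of a class.} A class has diameter at most $C2^j$, and its points satisfy $2^{j+a-3}<R(x)<2^{j+a-1}$. By (\ref{crude}) its width is at most $C4^j2^a$. A part of width at most $\frac12\eta4^{j+a-3}$ contains at most one point, since $X'$ has no $\eta$-close pair. Applying (\ref{crude}) to $x$ and $z(x)$ gives $\eta<6\rho(x)/R(x)\le24\cdot2^{-a}$. We can therefore rescale and use Proposition \ref{covering} with $t=c\eta2^a\le1$. The class has at most
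\[
C(\eta2^a)^{-2d/3}\le C(\eta2^a)^{-p}\le C\eta^{-p}4^{-a}
\]
points. If $n_a$ is the number of nonempty classes with first entry $a$, it remains to prove that $\sum_a4^{-a}n_a\le C\bar S$.

\emph{The number of classes.} Let $A_i=Z\cup\supp(P_i)$ and $\bar\beta(B)=\E\beta_{A_i}(B)$. By Lemma \ref{beta}, $\sum_B\bar\beta(B)\le C\bar S$. Let $x$ lie in the class $(a,j,Q)$, let $z=z(x)$, and let $B$ be the dyadic ancestor of $Q$ with side $r_B=2^{j+2a+5}$. By (\ref{centroid}),
\[
\E|Y_x-z|\ge\rho(x)>2^{j-1},\qquad \E|Y_x-z|^2=R(x)^2+\rho(x)^2\le17\cdot4^{j+a-1}.
\]
The event $|Y_x-z|>r_B$ contributes at most $17\cdot4^{j+a-1}/r_B<2^{j-2}$ to the first expectation. Outside this event, $|Y_x-z|\le r_B\beta_{A_i}(B)$. Consequently
\begin{equation}\label{heavy}
\bar\beta(B)\ge2^{j-2}/r_B=2^{-7}4^{-a}.
\end{equation}

Let $N_j$ be the number of dyadic cubes of side $2^j$ that meet $Z$. For fixed $a$ and $j$, the number of cubes $Q$ that occur exceeds the number of their distinct ancestors $B$ by at most $N_j-N_{j+2a+5}$. The sum of these differences over $j$ telescopes and is at most $(2a+5)|Z|$. Hence $n_a$ is at most $(2a+5)|Z|$ plus the number of cubes satisfying (\ref{heavy}), and
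\[
\sum_{a\ge0}4^{-a}n_a\le C|Z|+C\sum_B\bar\beta(B)\le C\bar S .\qedhere
\]
\end{proof}

\subsection{Sparsity by Random Merging}\label{halving}

Moving mass within pairs disturbs the second marginal of each transport plan. The next lemma bounds the cost of restoring it. We use the following consequence of Dudley's entropy inequality and the covering bound for VC classes \cite[Theorems 8.1.3 and 8.3.18]{Ver}, the latter applied to the probability weights proportional to $a_e^2$. If $\mathcal A$ is a set system of VC dimension at most $S$ and the $\sigma_e$ are independent uniform signs, then
\begin{equation}\label{vc}
\E_\sigma\max_{A\in\mathcal A}\sum_{e\in A}\sigma_ea_e\le C\Bigl(S\sum_ea_e^2\Bigr)^{1/2}.
\end{equation}

\begin{lemma}\label{repair}
Given finitely many vectors $b_e\in\R^S$ and numbers $a_e\ge0$, let
\[
\Gamma(\sigma)=\min\Bigl\{\sum_ea_ef_e:\ 0\le f_e\le1,\ \sum_e(1-f_e)\sigma_eb_e=0\Bigr\}.
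\]
Then $\E_\sigma\Gamma(\sigma)\le C(S\sum_ea_e^2)^{1/2}$.
\end{lemma}

\begin{proof}
The program is feasible with $f\equiv1$. Linear programming duality gives
\[
\Gamma(\sigma)=\max_{h\in\R^S}\sum_e\min\{a_e,\sigma_e\langle h,b_e\rangle\}.
\]
Let $[t]_a$ be the point of $[-a,a]$ nearest to $t$. Then $\min\{a,\sigma t\}\le\sigma[t]_a$, and $[t]_a=a(2\Pr(t>Ua)-1)$ for $U$ uniform on $[-1,1]$. Therefore
\[
\Gamma(\sigma)\le2\,\E_U\max_h\sum_{e:\,\langle h,b_e\rangle>Ua_e}\sigma_ea_e-\sum_e\sigma_ea_e .
\]
For fixed $U$, the index sets in this sum are the positivity sets of a translate of a space of functions of dimension at most $S$. Their VC dimension is at most $S$, so (\ref{vc}) completes the proof.
\end{proof}

\begin{lemma}\label{step}
If $M\ge4C_1\bar S$, then $F_{\lfloor15M/16\rfloor}\le\bigl(1+C(\bar S/M)^{1/\gamma_d}\bigr)F_M$.
\end{lemma}

\begin{proof}
Take $\nu$ as in Section \ref{pairs}. We may assume $|X|>15M/16$. At least $11M/16$ atoms then satisfy $z_xR(x)^2\le4F_M/M$. Put $\eta=(4C_1\bar S/M)^{1/p}$. By Proposition \ref{packing}, we can remove $\eta$-close pairs from these atoms as long as more than $M/4$ remain. We obtain at least $M/8$ disjoint pairs $e=(x,x')$. With $w_e=\min\{z_x,z_{x'}\}$ and $g_{i,e}=g_i(x,x')$, they satisfy
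\begin{equation}\label{light}
w_e\|g_{\cdot,e}\|\le4\eta F_M/M .
\end{equation}
Move mass $w_e$ from $x$ to $x'$ if $\sigma_e=1$, and from $x'$ to $x$ if $\sigma_e=-1$. The resulting probability measure $\nu_\sigma$ satisfies $\E_\sigma\nu_\sigma=\nu$.

Fix $i$. We build a plan from $\nu_\sigma$ to $P_i$. Unmoved mass is shipped as before. Of the mass moved in pair $e$, a fraction $f_e$ is shipped according to the law $\pi_i$ of its old position, and the rest according to the law $\pi_i$ of its new position. The second marginal is
\[
P_i+\sum_e(1-f_e)\sigma_eb_e,\qquad b_e=w_e\bigl(\pi_i(x')-\pi_i(x)\bigr)\in\R^{S_i}.
\]
Choose $f$ to be optimal in Lemma \ref{repair} with $a_e=w_eg_{i,e}$, and call the optimal value $\Gamma_i(\sigma)$. The second marginal is then $P_i$. By (\ref{slack}) and $D_i\le g_i$,
\[
W_2(\nu_\sigma,P_i)^2\le\int u_i\,d\nu_\sigma+\int v_i\,dP_i+2\Gamma_i(\sigma).
\]
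The two integrals have total mean $W_2(\nu,P_i)^2$. Lemma \ref{repair}, the Cauchy--Schwarz inequality in $i$, and (\ref{light}) now give
\[
\E_\sigma F(\nu_\sigma)-F_M\le C\Bigl(\bar S\sum_ew_e^2\|g_{\cdot,e}\|^2\Bigr)^{1/2}\le C\eta\Bigl(\frac{\bar S}M\Bigr)^{1/2}F_M\le C\Bigl(\frac{\bar S}M\Bigr)^{1/\gamma_d}F_M ,
\]
because $1/2+1/p=1/\gamma_d$.

In each pair, at least one of the two signs empties an atom. With probability at least $1/2$ this happens in at least half of the pairs, and then $\nu_\sigma$ has at most $15M/16$ atoms. Also $F(\nu_\sigma)-F_M\ge0$ for every $\sigma$, by the definition of $F_M$. So for some $\sigma$ in this event, $F(\nu_\sigma)-F_M$ is at most twice its mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $m_0\ge4C_1\bar S$ be an integer and put $m_{j+1}=\lceil16m_j/15\rceil$. Then $\lfloor15m_{j+1}/16\rfloor=m_j$. Moreover $F_{m_j}\to F^*$, since finitely supported measures are dense for $W_2$. Lemma \ref{step} gives
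\[
F_{m_0}\le F^*\prod_{j\ge1}\bigl(1+C(\bar S/m_j)^{1/\gamma_d}\bigr)\le F^*\exp\bigl(C(\bar S/m_0)^{1/\gamma_d}\bigr).
\]
The right side is at most $(1+\eps)F^*$ when $m_0=\lceil C'\bar S\eps^{-\gamma_d}\rceil$ and $C'$ is large enough.
\end{proof}

\begin{proof}[Proof of Corollary \ref{population}]
If the infimum is zero, then $\mathsf P$ is almost surely equal to one fixed measure, which we may take. Otherwise draw $N$ independent copies of $\mathsf P$. Almost surely, their average support size tends to $\bar S$, and their empirical distribution tends to the law of $\mathsf P$ in the quadratic Wasserstein metric built over $W_2$ \cite[Theorem 6.9]{Vil}. By the triangle inequality, the square root of the empirical objective converges to $(\E\,W_2(P,\mathsf P)^2)^{1/2}$ uniformly in $P$. Apply Theorem \ref{upper} with $\eps/2$ to a sufficiently large sample.
\end{proof}

\subsection{Sharpness in Dimension at Most Three}

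\begin{proof}[Proof of Theorem \ref{sharp}]
The upper bound follows from (\ref{abm}) and Theorem \ref{upper}. For the lower bound it suffices to treat $d=1$: if the marginals lie on a line, projection onto that line increases neither $F$ nor the number of atoms. If $\eps>1/50$, take $N$ copies of one measure with $n$ atoms, so that $F^*=0$ and $m(\eps)=n$.

Otherwise put $K=\min\{N,\lfloor1/(50\eps)\rfloor\}$ and $s=\lfloor n/2\rfloor$. For $1\le j\le K$, take the uniform mixture of the translates of
\[
(1-4^{-j})\delta_0+4^{-j}\delta_{2^j}
\]
by $0,2^{K+2},\dots,(s-1)2^{K+2}$. Use these $K$ measures as the $N$ marginals, each at least $\lfloor N/K\rfloor$ times. The $j$th then has total weight $\omega_j\ge1/(2K)$. Comparison with the uniform measure on the translates of $0$ gives $F^*\le1$.

On the line, $W_2$ is the $L^2$ distance between quantile functions. So the barycenter $\bar P$ has the averaged quantile function, and $F(Q)=F^*+W_2(Q,\bar P)^2$ for all $Q$. For $1\le j\le K$, the measure $\bar P$ gives mass at least $\frac3{4s}4^{-j}$ to each translate of $x_j=\sum_{l\le j}\omega_l2^l$. The $sK$ open intervals of radius $2^{j-2}/K$ about these points are disjoint. If $Q$ has at most $sK/2$ atoms, it misses at least half of the intervals. Each missed interval contributes at least $3/(64sK^2)$ to $W_2(Q,\bar P)^2$. Therefore $F(Q)-F^*\ge3/(128K)>\eps F^*$, and $m(\eps)>sK/2$.
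\end{proof}

\subsection{Lower Bounds in Higher Dimension}

We construct a barycenter on a subset of $\Z^d$, together with marginals that cut it along many hyperplanes. Integrality keeps the atoms away from the hyperplanes, so misplacing mass across one of them has a definite cost. A discrepancy bound shows that every sparse measure misplaces a substantial amount.

Fix $d\ge4$ and a large integer $r$, and put
\[
H=r^{d-1},\qquad\ell=r^d,\qquad L=2\ell^2H,\qquad k=(\ell H)^{d-1}.
\]
Let $\Xi=\{2\ell a+s:\ a,s\in\Z,\ 0\le a<\ell H,\ 0\le s<\ell\}$, a union of $\ell H$ blocks of $\ell$ consecutive integers. Let
\[
X=\Xi^{d-1}\times\{0,\dots,L-1\},\qquad M=|X|=2^{1-d}L^d .
\]
A \emph{wall} is a hyperplane $x_j=b'$, where $j<d$ and $b'$ is the midpoint of a gap between consecutive blocks. The walls have distance more than $\ell/2$ from $X$ and divide $X$ into $k$ \emph{columns}.

\begin{lemma}\label{slopes}
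There is a set $\mathcal H$ of integer vectors $h=(h',q)$, with $cH\le q\le H$ and $h'\in[0,q]^{d-1}$, whose slopes $h'/q$ are $1/\ell$-separated in the maximum norm and whose size satisfies $c\ell^{d-1}\le|\mathcal H|\le C\ell^{d-1}$.
\end{lemma}

\begin{proof}
By Dirichlet's theorem, each point of $[0,1]^{d-1}$ is within $1/(qr)$ of some $h'/q\in[0,1]^{d-1}$ with $1\le q\le H$. The points served by denominators $q\le c_0H$ have measure at most
\[
\sum_{q\le c_0H}(q+1)^{d-1}\Bigl(\frac2{qr}\Bigr)^{d-1}\le4^{d-1}c_0 .
\]
Choose $c_0$ to make this $1/2$. The other points are within $1/(c_0\ell)$ of a fraction with $c_0H<q\le H$. By comparing volumes, a maximal $1/\ell$-separated set of such fractions has the required size.
\end{proof}

Put $B=dHL$. For $h\in\mathcal H$ and $b\in\{\frac12,\frac32,\dots,B-\frac12\}$, the hyperplane $\langle h,x\rangle=b$ divides each column into two possibly empty \emph{cells}. For $f\in\R^X$, let $\Delta_{h,b}(f)$ be the sum of $|\sum_{x\in\text{cell}}f(x)|$ over the $2k$ cells. We write $\avg$ for the uniform average over $(h,b)$.

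\begin{lemma}\label{disc}
There is $\theta=\theta(d)>0$ such that, for all large $r$, some probability measure $\mu$ on $X$ satisfies
\[
\avg\Delta_{h,b}(\mu-\hat Q)\ge\frac c{L\,\ell^{(d-1)/2}}
\]
for every probability measure $\hat Q$ on $X$ with at most $\theta M$ atoms.
\end{lemma}

\begin{proof}
Write $e(t)=e^{2\pi it}$. Fix a smooth, even, nonnegative function $\hat\phi$ with integral one, supported in $\frac18\le|\omega|\le\frac14$. Then $\phi(t)=\int\hat\phi(\omega)e(\omega t)\,d\omega$ is a real Schwartz function, and $\phi\ge1/\sqrt2$ on $[-\frac12,\frac12]$. For each column $\mathcal C$, each $h=(h',q)\in\mathcal H$ and each integer $0\le j\le dL$, define $\varphi_{\mathcal C,h,j}\in\R^X$ by
\[
\varphi_{\mathcal C,h,j}(x)=\mathbf 1_{\mathcal C}(x)\,\phi\bigl(\langle h,x\rangle/q-j\bigr).
\]
There are $K\le CM$ such vectors. We record three properties.

First, $\langle h,x\rangle/q\in[0,dL]$ on $X$, so
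\begin{equation}\label{frob}
\sum|\varphi_{\mathcal C,h,j}|^2\ge\tfrac12M|\mathcal H|\ge cM\ell^{d-1}.
\end{equation}

Second, for integers $0\le s\le B$, write $\phi(s/q-j)$ as $\phi(-j)$ plus the sum, over half-integers $0<b<s$, of $\phi((b+\frac12)/q-j)-\phi((b-\frac12)/q-j)$. For fixed $b$, the absolute values of these increments have sum at most $C/q$ over $j$. Since $\sum_j|\phi(-j)|\le C$ and $B/q\le CL$, we obtain
\begin{equation}\label{parts}
\sum|\langle f,\varphi_{\mathcal C,h,j}\rangle|\le CL|\mathcal H|\avg\Delta_{h,b}(f).
\end{equation}

Third, we have
\begin{equation}\label{bessel}
\sum\langle f,\varphi_{\mathcal C,h,j}\rangle^2\le C\ell^{d-1}|f|^2 .
\end{equation}
To prove this we use the large sieve \cite{Hux}: if points $\xi\in(\R/\Z)^{d-1}$ are $1/(8\ell)$-separated and $x'$ ranges over a lattice cube of side $\ell$, then
\[
\sum_\xi\Bigl|\sum_{x'}a_{x'}e(\langle\xi,x'\rangle)\Bigr|^2\le C\ell^{d-1}\sum_{x'}|a_{x'}|^2 .
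\]
Fix a column, let $x'$ range over its base, and put $\hat f(x',\omega)=\sum_{x_d}f(x',x_d)e(\omega x_d)$. Parseval's identity in $j$ gives
\[
\sum_j\langle f,\varphi_{\mathcal C,h,j}\rangle^2\le\int\hat\phi(\omega)^2\Bigl|\sum_{x'}\hat f(x',\omega)\,e\bigl(\langle\omega h'/q,x'\rangle\bigr)\Bigr|^2d\omega .
\]
On the support of $\hat\phi$, the points $\omega h'/q$ are $1/(8\ell)$-separated modulo one. Sum over $h$ using the large sieve, apply Parseval's identity in $\omega$, and sum over the columns. This proves (\ref{bessel}).

Let $A$ be the $K\times M$ matrix with rows $c\,\ell^{-(d-1)/2}\varphi_{\mathcal C,h,j}$, where $c$ is so small that $A$ has operator norm at most one. Its rows have length at most one. By (\ref{frob}), their lengths therefore sum to at least $c_2M$ for some $c_2=c_2(d)>0$.

Let $\sigma\in\{\pm1\}^X$ be uniform and fix $v\in\R^K$. By symmetry, convexity and Khintchine's inequality,
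\[
\E_\sigma|A\sigma-v|_1\ge\E_\sigma|A\sigma|_1\ge c_2M/\sqrt2 .
\]
By Talagrand's inequality \cite[Theorem 5.2.16]{Ver}, a convex $\Lambda$-Lipschitz function of $\sigma$ falls $t$ below its mean with probability at most $2e^{-ct^2/\Lambda^2}$. Here $\Lambda=\sqrt K$, so
\begin{equation}\label{small}
\Pr\bigl(|A\sigma-v|_1\le c_2M/2\bigr)\le2e^{-c_3M},\qquad c_3=c_3(d)>0 .
\end{equation}

For $I\subseteq X$ of size $\lfloor\theta M\rfloor$, let $V_I$ be spanned by $A\mathbf 1$ and the columns of $A$ indexed by $I$. Since $|A\sigma|_1\le\sqrt{KM}\le CM$, a point of $V_I$ within $\ell_1$-distance $c_2M/4$ of $A\sigma$ has $\ell_1$ norm at most $CM$. This ball in $V_I$ has a $c_2M/4$-net with at most $C^{\theta M+1}$ points. For small $\theta$ and large $M$,
\[
\binom M{\lfloor\theta M\rfloor}C^{\theta M+1}\cdot2e^{-c_3M}<1 .
\]
By (\ref{small}) and a union bound, there is $\sigma$ for which $A\sigma$ has $\ell_1$-distance more than $c_2M/4$ from every $V_I$.

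Let $\mu(x)=(2+\sigma_x)/Z$, where $Z\le3M$ is the normalizing constant. If $\hat Q$ is supported in $I$, then $ZA(\mu-\hat Q)\in A\sigma+V_I$. Hence $|A(\mu-\hat Q)|_1\ge c_2/12$. Together with (\ref{parts}) and $|\mathcal H|\le C\ell^{d-1}$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{The marginals.} For real numbers $0=\xi_0<\dots<\xi_s$,
\begin{equation}\label{hinge}
\sum_{a=1}^s(\xi_a-\xi_{a-1})\Bigl(t-\frac{\xi_{a-1}+\xi_a}2\Bigr)_+=\max_a\Bigl(\xi_at-\frac{\xi_a^2}2\Bigr)=\frac{t^2-\min_a(t-\xi_a)^2}2 .
\end{equation}
Put $\alpha=\ell^2/\sqrt k$. We define two families of convex functions $\psi_i$ with rational weights $\lambda_i$. The \emph{oblique} functions, one for each pair $(h,b)$, have equal weights with sum $1/k$. They are
\[
\psi_{h,b}(x)=\alpha k\Bigl[(\langle h,x\rangle-b)_++\frac1\ell\sum_{\text{walls }x_j=b'}(x_j-b')_+\Bigr].
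\]
There is one \emph{axis} function $\psi_i(x)=a_i(x_j-\frac{\xi+\xi'}2)_+$ for each coordinate $j$ and each two consecutive values $\xi<\xi'$ of that coordinate on $X$. The weights of the axis functions are proportional to $\xi'-\xi$ and have sum $1-1/k$. The coefficient is defined by $\lambda_ia_i=\xi'-\xi-\alpha/\ell$ if the kink is a wall, and by $\lambda_ia_i=\xi'-\xi$ otherwise. Since $\alpha\le\ell^2$, we have $0\le a_i\le2dL$. All these functions are differentiable on $X$.

Let $G=I+\frac\alpha B\avg hh^{\mathsf T}$ and $|x|_G^2=\langle x,Gx\rangle$. Applying (\ref{hinge}) to each coordinate and to each $\langle h,x\rangle$ gives
\begin{equation}\label{well}
|x|_G^2-2\sum_i\lambda_i\psi_i(x)=\dist(x,X)^2+\frac\alpha B\avg\dist\bigl(\langle h,x\rangle,\{0,1,\dots,B\}\bigr)^2 .
\end{equation}
The right side vanishes on $X$. We measure transport costs in the norm $|\cdot|_G$, which is Euclidean after a linear change of coordinates. Unsubscripted norms and distances keep their usual meaning.

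Let $\mu$ be as in Lemma \ref{disc}, and let $P_i$ be the image of $\mu$ under $G^{-1}\nabla\psi_i$. The axis marginals have at most $2$ atoms and the oblique ones at most $2k$. Hence $\bar S\le4$. Since $G\succeq I$,
\[
F^*\le F(\delta_0)\le\sum_i\lambda_i\max_X|\nabla\psi_i|^2\le CL^2+C\alpha^2kH^2\le CL^2 .
\]

\emph{The excess cost.} For $x^\circ\in X$ and $x\in\R^d$, put
\[
D_i(x,x^\circ)=\psi_i(x)-\psi_i(x^\circ)-\langle\nabla\psi_i(x^\circ),x-x^\circ\rangle\ge0 .
\]
The quantity $|x-G^{-1}\nabla\psi_i(x^\circ)|_G^2$ equals $|x|_G^2-2\psi_i(x)+2D_i(x,x^\circ)$ plus a function of $x^\circ$ alone. Every coupling of a measure $Q$ with $P_i$ lifts to a coupling $\pi_i$ of $Q$ with $\mu$. So (\ref{well}) shows that $\mu$ is a barycenter and that, for lifts of optimal couplings,
\begin{equation}\label{excess}
F(Q)-F^*\ge\int\dist(x,X)^2\,dQ+\frac2k\avg\int D_{h,b}\,d\pi_{h,b}.
\end{equation}

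Let $\hat x$ be a point of $X$ nearest to $x$, and let $\rho=|x-\hat x|$. Call $x$ \emph{safe} for $(h,b)$ if
\[
\rho\le\ell/4\qquad\text{and}\qquad|\langle h,\hat x\rangle-b|\ge|\langle h,x-\hat x\rangle|+\tfrac14 .
\]
Suppose $x$ is safe, and $\hat x$ and $x^\circ$ lie in different cells. Then a wall or the oblique hyperplane separates them, and the corresponding term of $\psi_{h,b}$ alone gives $D_{h,b}(x,x^\circ)\ge\alpha k/4$.

For $u\ge0$, at most $32u^2$ half-integers lie at distance less than $u+\frac14$ from a given integer; there are none if $u\le\frac14$. Also $|\langle h,x-\hat x\rangle|^2\le dH^2\rho^2$. Thus $x$ is unsafe for at most a fraction
\[
\frac{16\rho^2}{\ell^2}+\frac{32dH^2\rho^2}B=\frac{32\rho^2}{\ell^2}
\]
of the pairs $(h,b)$.

Let $\hat Q$ be the image of $Q$ under $x\mapsto\hat x$. The $\pi_{h,b}$-probability that $\hat x$ and $x^\circ$ lie in different cells is at least $\frac12\Delta_{h,b}(\mu-\hat Q)$. Using $\alpha\le\ell^2$ and (\ref{excess}), we obtain
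\[
\tfrac12\avg\Delta_{h,b}(\mu-\hat Q)\le\frac{32}{\ell^2}\int\rho^2\,dQ+\frac4{\alpha k}\avg\int D_{h,b}\,d\pi_{h,b}\le\frac{32}\alpha\bigl(F(Q)-F^*\bigr).
\]
If $Q$ has at most $\theta M$ atoms, so does $\hat Q$. Lemma \ref{disc} then gives
\begin{equation}\label{gap}
F(Q)-F^*\ge\mathcal E:=c\,\ell^2L^{-(d+1)/2}.
\end{equation}
Since $L=2r^{3d-1}$, the ratio $\mathcal E/L^2$ is of order $L^{-(d+3)/2-(d-1)/(3d-1)}=L^{-d/\gamma_d'}$, that is, of order $M^{-1/\gamma_d'}$.

\emph{Equal weights and equal support sizes.} By repeating marginals we may assume that the weights are equal. This changes neither $F$ nor $\bar S$, so $n:=\sum_iS_i\le4N$. For large $R$, let $P_i^R$ be the uniform mixture, over $j=1,\dots,N$, of the translates of $P_{i+j}$ by $jRe_1$, with indices modulo $N$. Each $P_i^R$ has exactly $n$ atoms, and the minimum of the new objective $F^R$ is at most $F^*$.

We claim that, for large $R$, every $Q$ with at most $N\theta M/2$ atoms satisfies $F^R(Q)>F^*+\mathcal E/4$. Suppose instead that there are counterexamples $Q^R$ along a sequence $R\to\infty$. Their transport costs are bounded, so in each optimal plan the mass that travels farther than $R/4$ tends to zero. Restrict $Q^R$ and the plans to the ball of radius $R/3$ about $jRe_1$, translate back, and multiply by $N$. The resulting measures are tight, and their masses tend to one. Along a subsequence they converge weakly to a probability measure $Q_j$ and to couplings of $Q_j$ with the measures $P_{i+j}$.

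The $Q_j$ have at most $N\theta M/2$ atoms in total, so at least half of them have at most $\theta M$ atoms. By lower semicontinuity and (\ref{gap}),
\[
\liminf F^R(Q^R)\ge\frac1N\sum_jF(Q_j)\ge F^*+\mathcal E/2 .
\]
This contradiction proves the claim.

As $F^*\le CL^2$, the new family has $m(\eps)>n\theta M/8$ whenever $\eps\le cM^{-1/\gamma_d'}$. For small $\eps$, choosing the largest admissible $r$ proves the theorem. For $\eps$ bounded away from zero, take identical marginals and decrease $c_d$.
\end{proof}

\section{Remarks on Computation}\label{comp}

Theorem \ref{upper} is an existence statement. Its proof uses optimal measures with a prescribed number of atoms, and finding these is NP-hard already in the plane \cite{BP}. We have not tried to optimize $C_d$, and the constant from our induction is too large to improve on (\ref{abm}) in an instance as small as the eight-month, nine-city example of \cite{ABM}. What the theorem describes is the behavior as scenarios accumulate. For $n$ cities in the plane, $O(n/\eps)$ warehouses come within a factor $1+\eps$ of the optimal cost for any number of demand scenarios. It would be useful to have a polynomial-time algorithm that attains this support size, and to determine the exact exponent for $d\ge4$.

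\end{document}
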